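\documentclass{article}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{times}
\usepackage{natbib}
\usepackage{a4wide}
\allowdisplaybreaks

\newcommand{\pp}{\mathsf{P}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Wr}{\mathrm{W}(r)}
\newcommand{\Sr}{\mathrm{S}(r)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A converse to Wilks' theorem for grouped data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent and identically distributed observations are split into consecutive groups, and likelihood ratio (LR) statistics are computed on overlapping windows of groups. In regular parametric models their joint null law is asymptotically a multivariate $\chi^2$ law determined by the overlaps. We ask for which models this is true. Without any assumption of smoothness, dimension or entropy, we prove that it is true if and only if the LR statistic is asymptotically the squared norm of a standardized sum of uniformly small independent vectors. For a simple null hypothesis, it follows that the model is locally asymptotically normal along every contiguous sequence. The classical Wilks' theorem has no such converse. Under conditions of local entropy, consistency and Lindeberg type, we also give a geometric criterion: in the Hellinger metric, the model must split asymptotically into the null model and an orthogonal Euclidean space. Under the same conditions, and for a simple null hypothesis, regular models have the least correlated LR statistics and the least clustered false alarms among all models with the same $\chi^2$ limit on a single window.
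\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent and identically distributed (iid) observations, listed in order of arrival, with density $f_0$ with respect to a $\sigma$-finite measure $\nu$ on a space $\mathbb{X}$. They are split into $P$ consecutive groups of sizes $n_1,\dots,n_P$, such as the photons recorded by a telescope in successive hours. A \emph{window} is a run of $G$ consecutive groups, so that there are $M=P-G+1$ windows. Given two families of densities $\F_0\subset\F$, with $f_0\in\F_0$, the likelihood ratio (LR) statistic for testing $\F_0$ within $\F$ is
\begin{equation}\label{eq:LR}
\Xi_n:=2\Big[\sup_{f\in\F}\ell_n(f)-\sup_{f\in\F_0}\ell_n(f)\Big],\qquad \ell_n(f):=\sum_{i=1}^n\log\frac{f(X_i)}{f_0(X_i)} .
\end{equation}
Write $\Xi^{(i)}$ for the same statistic computed on the $i$-th window. Let $\rho_{i,j}$ be the number of observations shared by windows $i$ and $j$, divided by the geometric mean of their sizes, and put $\mathrm{R}_M:=(\rho_{i,j})$.

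\citet{DFBA} proposed to detect repeated short-lived phenomena by rejecting $\F_0$ when at least $k$ disjoint windows are significant. The windows slide, so that the decision does not depend on where the time axis is cut, and the level of the test therefore depends on the joint law of the $\Xi^{(i)}$'s. Let $\chi^2_{M,r}(\mathrm{R}_M)$ be the law of $(|Z_1|^2,\dots,|Z_M|^2)$, where the $Z_i$'s are jointly Gaussian centered vectors of $\reals^r$ with $\mathsf{Cov}(Z_i,Z_j)=\rho_{i,j}\Id$, and let $D_M$ be the L\'evy-Prokhorov distance. Their Wilks' theorem for grouped data (see also \citealp{DB}) asserts that a regular parametric model, with a null sub-manifold of codimension $r$, has the following property:
\[
\Wr:\qquad D_M\Big(\mathrm{Law}\big(\Xi^{(1)},\dots,\Xi^{(M)}\big);\ \chi^2_{M,r}(\mathrm{R}_M)\Big)\to0\quad\text{as }n_1,\dots,n_P\to\infty,\quad\text{for all }P\geq G\geq1 .
\]
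The calibration of the test uses the model only through $\Wr$. It is then natural to ask exactly which models have this property.

For a single window, many sufficient conditions for a $\chi^2$ limit have been found since \citet{Wilks}; see \citet[Chapter 16]{vdV} and, for semiparametric models, \citet{MvdV}. Other limits are known at boundaries and singularities \citep{Chernoff,SL,Drton} and under loss of identifiability \citep{LS}. Recently, \citet{Tuv} gave necessary and sufficient conditions for the validity of bootstrap LR tests. These results start from a Gaussian approximation of the likelihood, and a $\chi^2$ limit does not imply that such an approximation exists. If $\F$ consists of the uniform densities on $(0,\theta)$ and $\F_0$ corresponds to $\theta=1$, then $\Xi_n=-2n\log\max_iX_i$ is exactly $\chi^2_2$ \citep{Hogg}. Overlapping windows do reveal that this model is irregular. Two windows of equal size sharing a fraction $\rho$ of their data give the \emph{same} statistic with probability $\rho/(2-\rho)$, which is incompatible with $\mathrm{W}(2)$.

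We show that this is a general fact. Without regularity assumptions, $\Wr$ holds if and only if $\Xi_n$ has asymptotically the form of a score statistic, and two windows suffice to decide the matter (Theorem \ref{thm:rigid}). For a simple null hypothesis, $\Wr$ implies local asymptotic normality along all contiguous sequences (Theorem \ref{thm:lan}). Thus the Gaussian approximation is a consequence of the joint law under the single density $f_0$. For models of finite local Hellinger dimension, under consistency and Lindeberg conditions, we translate $\Wr$ into a geometric property of the pair $(\F_0,\F)$ (Theorem \ref{thm:split}). In the same setting, with a simple null hypothesis, we find the direction in which $\Wr$ fails when only the classical theorem holds (Theorem \ref{thm:extremal}).

\section{Methodology}

Throughout, $\pp$ and $\ee$ refer to iid sampling from $f_0$, $P_f$ is the law with density $f$, $P_0:=P_{f_0}$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. The only standing assumption is that $\Xi_n$ is measurable and almost surely finite for large $n$.

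For two windows the multivariate $\chi^2$ law makes sense for every real $r>0$. It is the law $\kappa_{r,\rho}$ of \citet{Kibble}, with Laplace transform $[(1+2a)(1+2b)-4\rho^2ab]^{-r/2}$. A \emph{score array} of dimension $r$ is a sequence of measurable functions $s_n=(s_n^1,\dots,s_n^r):\mathbb{X}\to\reals^r$ such that
\[
\ee[s_n(X_1)]=0,\qquad \mathsf{Cov}(s_n(X_1))=\Id,\qquad \sup_x|s_n(x)|=o(\sqrt n).
\]
We put $S_{m,n}:=m^{-1/2}\sum_{i=1}^ms_n(X_i)$ and $S_n:=S_{n,n}$.

\begin{theorem}\label{thm:rigid}
Let $\F_0\subset\F$ be arbitrary and let $r>0$ be a real number. The following are equivalent:
\begin{itemize}
\item[i)] for $G=2$ and $P=3$, $D_2\big(\mathrm{Law}(\Xi^{(1)},\Xi^{(2)});\kappa_{r,\rho_{1,2}}\big)\to0$ as $n_1,n_2,n_3\to\infty$;
\item[ii)] $r$ is an integer, and there is a score array of dimension $r$ such that
\[
\Xi_m=|S_{m,n}|^2+o_{\pp}(1)
\]
whenever $m,n\to\infty$ with $m/n$ bounded away from $0$ and $\infty$;
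\item[iii)] $r$ is an integer and $\Wr$ holds.
\end{itemize}
\end{theorem}

The functions $s_n$ are extracted from $\Xi_n$ itself, as eigenfunctions of its second Hoeffding kernel, and the proof applies to any sequence of non-negative symmetric statistics. The next result shows that, for a LR statistic, they are the scores of the model.

\begin{theorem}\label{thm:lan}
Let $\F_0=\{f_0\}$, let $\F$ be arbitrary, and assume $\Wr$. Let $(s_n)$ be as in Theorem \ref{thm:rigid}. If $f_n\in\F$ and $P_{f_n}^n$ is contiguous with respect to $P_0^n$, then $h_n:=\sqrt n\int s_nf_n\,\ud\nu$ is bounded, and
\begin{gather}
\ell_n(f_n)=h_n\cdot S_n-\tfrac12|h_n|^2+o_{\pp}(1),\label{eq:lan}\\
\big\|2\sqrt n\,(\sqrt{f_n}-\sqrt{f_0})-(h_n\cdot s_n)\sqrt{f_0}\big\|\to0 .\label{eq:dqm}
\end{gather}
\end{theorem}

Equation \eqref{eq:lan} is local asymptotic normality, and \eqref{eq:dqm} is differentiability in quadratic mean, in a form which needs no parametrization. In particular, the joint null law determines the local power: under $P_{f_n}^n$, the law of $\Xi_n$ merges with the non-central $\chi^2_r$ law of parameter $4n\|\sqrt{f_n}-\sqrt{f_0}\|^2$.

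To obtain a criterion which can be read off the model, and which covers composite null hypotheses, we magnify the model around $f_0$. Put
\[
c_n(f):=2\sqrt n\,(\sqrt f-\sqrt{f_0}),\qquad C_n:=c_n(\F),\qquad C_n^0:=c_n(\F_0),\qquad \F_n(R):=\{f\in\F:\|c_n(f)\|\leq R\},
\]
and $\Delta(f,\eta):=\{x:|\sqrt{f(x)}-\sqrt{f_0(x)}|>\eta\sqrt{f_0(x)}\}$. We shall use the following conditions:
\begin{enumerate}
\item[A1)] $\F$ is countable, and there are $K,\delta_0>0$ such that, for all $\delta\leq\delta_0$ and $\varepsilon\leq1$, the set $\{\sqrt f:f\in\F,\ \|\sqrt f-\sqrt{f_0}\|\leq\delta\}$ is covered by $(K/\varepsilon)^K$ brackets $[l,u]$ with $\|u-l\|\leq\varepsilon\delta$;
\item[A2)] $\pp\big[\sup\{\ell_n(f):f\in\F,\ \|\sqrt f-\sqrt{f_0}\|\geq\delta_0\}\geq0\big]\to0$;
\item[A3)] for all $R,\eta>0$,
\[
\sup_{f\in\F_n(R)}n\int_{\Delta(f,\eta)}(f+f_0)\,\ud\nu\to0\qquad\text{and}\qquad nP_0\Big[\sup_{f\in\F_n(R)}f>(1+\eta)f_0\Big]\to0 .
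\]
\end{enumerate}
Countability only serves measurability: replacing $\F_0$ and $\F$ by countable subfamilies, of which all their elements are pointwise limits, changes neither $\Xi_n$ nor the closures of $C_n^0$ and $C_n$. Condition A1) says that the local Hellinger dimension is finite, A2) is a consistency condition, and A3) is a Lindeberg condition. Conditions A1) and A3) hold, for instance, if $f_0>0$, $\theta\mapsto\sqrt{f_\theta}$ is Lipschitz on a subset of $\reals^d$ with a coefficient in $L^2(\nu)$, and $\|\sqrt{f_\theta}-\sqrt{f_0}\|\geq c|\theta-\theta_0|$ for some $c>0$. They also hold for the over-fitted mixtures in Theorems 3.1 and 3.3 of \citet{GvH}.

We say that the model \emph{splits}, and write $\Sr$, if there are $r$-dimensional subspaces $E_n\subset L^2(\nu)$, with orthogonal projections $\Pi_n$, such that
\begin{equation}\label{eq:split}
\sup_{\|y\|\leq R}\Big|\,\ud(y,C_n^0)^2-\ud(y,C_n)^2-\|\Pi_ny\|^2\Big|\to0\qquad\text{for every }R>0 .
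\end{equation}
By Lemma \ref{lm:gauss} below, this means that in the limit $C_n^0$ is orthogonal to $E_n$ and $C_n=C_n^0+E_n$. If $\F_0=\{f_0\}$, it means that $C_n$ is close to $E_n$ on bounded sets.

\begin{theorem}\label{thm:split}
Let A1) and A2) hold, and let $r$ be a positive integer.
\begin{itemize}
\item[i)] If A3) holds, then $\Wr$ is equivalent to $\Sr$.
\item[ii)] Suppose that $\F_0=\{f_0\}$ and that, for every $R$ and every sequence $f_n\in\F_n(R)$, $P_{f_n}^n$ is contiguous with respect to $P_0^n$. Then $\Wr$ holds if and only if both A3) and $\Sr$ hold.
\end{itemize}
\end{theorem}

Contiguity cannot be dropped from Theorem \ref{thm:lan} or from point ii). Indeed, if $P_g$ is singular with respect to $P_0$, adding the densities $(1-\varepsilon)f_0+\varepsilon g$ to $\F$ leaves $\Xi_n$ almost surely unchanged.

Our last result compares regular models with those that obey only the classical theorem. Let $\Xi_n^{[j]}$ be the statistic \eqref{eq:LR} computed on $X_{j+1},\dots,X_{j+n}$.

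\begin{theorem}\label{thm:extremal}
Let $\F_0=\{f_0\}$, let A1)-A3) hold, and suppose that $\Xi_n$ converges in law to $\chi^2_r$ for some real $r>0$.
\begin{itemize}
\item[i)] Let $\rho\in(0,1)$ and $j_n:=\lceil(1-\rho)n\rceil$. Every weak limit point of the laws of $(\Xi_n,\Xi_n^{[j_n]})$ has correlation at least $\rho^2$. If, for one value of $\rho$, all limit points have correlation $\rho^2$, then $r$ is an integer and $\Wr$ holds.
\item[ii)] For every threshold $u>0$,
\[
\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\pp\big[\Xi_n>u,\ \Xi_n^{[j]}>u\big]\ \geq\ \int_0^1\kappa_{r,\rho}\big((u,\infty)^2\big)\,\ud\rho .
\]
\end{itemize}
\end{theorem}

Both bounds are attained under $\Wr$. By point ii), the expected number of false alarms overlapping a given false alarm is asymptotically smallest in regular models.

\section{Discussion}

Checking that the statistic of one window follows a $\chi^2$ law does not validate the calibration of \citet{DFBA}, even when the local likelihood is Gaussian. Let each observation be a Brownian path on $[0,1]$ and let $f_\theta/f_0=\exp\{X(\theta)-\theta/2\}$, which describes a flare of unknown duration $\theta\in[0,1]$. For testing $\theta=0$, $\Xi_n$ is distributed as $\sup_{t\leq n}(2B_t-t)$, with $B$ a Brownian motion, and so it converges to $\chi^2_2$. However, $\ell_n(f_{1/n})$, $\ell_n(f_{2/n})$ and $\ell_n(f_{3/n})$ have a fixed non-degenerate trivariate normal law, so that $\mathrm{W}(2)$ fails by Theorem \ref{thm:lan}. In the setting of Theorem \ref{thm:extremal}, one more number settles the question: the limiting correlation between half-overlapping windows must be $1/4$.

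Theorem \ref{thm:split} also says which irregularities are harmless. The null model may have boundaries or singularities, provided that the tested directions are orthogonal to it and can be added freely to each of its points. For hypotheses with tangent cones $T_0\subset T$ in the sense of \citet{Chernoff}, the criterion reads $T=T_0\oplus E$ in the Fisher metric, with $E$ a linear space. Tangent cones need not exist, however. For $\mathcal{N}(\theta,\Id)$ observations in the plane, with $\theta$ on the spiral $t(\cos\varphi(t),\sin\varphi(t))$, $|t|<1/e$, $\varphi(t)=\log\log(1/|t|)$, the set $C_n$ is close to a line which never stops turning. Hence $\mathrm{W}(1)$ holds for testing $\theta=0$, and $s_n$ must be allowed to depend on $n$.

Our results have three limitations. For composite null hypotheses, A3) is assumed in Theorem \ref{thm:split} and not derived. The proof of Theorem \ref{thm:rigid} uses two different overlaps, and we do not know whether one suffices outside the setting of Theorem \ref{thm:extremal}. Finally, Theorem \ref{thm:extremal} concerns pairs of windows, and it does not assert that the calibration based on $\chi^2_{M,r}(\mathrm{R}_M)$ is conservative.

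\section{Proofs}

We first prove four lemmas. The first is the main step, and it requires some known facts. Let $Q_k$ be the projection on the terms of order $k$ in the Hoeffding decomposition of functions of $X_1,\dots,X_n$ \citep{ES}, and let $\|\cdot\|_p$ be the norm of $L^p(\pp)$. If $Y$ is symmetric, and $Y'$ is the same function of a sample of size $n$ sharing $m$ observations with the first, then orthogonality of the terms gives
\begin{equation}\label{eq:cov}
\ee[YY']=\sum_{k}\binom mk\binom nk^{-1}\|Q_kY\|_2^2 .
\end{equation}
If $\nabla_iY$ denotes $Y$ minus its value when $X_i$ is replaced by an independent copy, then
\begin{equation}\label{eq:dir}
\frac12\sum_{i=1}^n\ee[\nabla_iY_1\,\nabla_iY_2]=\sum_kk\,\ee[Q_kY_1\,Q_kY_2].
\end{equation}
By a theorem of \citet{Bourgain} (see also \citealp{Kwapien}), for $1<p<\infty$ the norm of $Q_k$ on $L^p$ is bounded by a constant depending only on $k$ and $p$. Finally, if $(V,V')\sim\kappa_{r,\rho}$ and $L_0,L_1,\dots$ are the orthonormal polynomials of the $\chi^2_r$ law, then $\ee[L_j(V)L_k(V')]=\delta_{jk}\rho^{2k}$ \citep{Kibble}. The polynomials $L_1$ and $L_2$ are proportional to $q_1(v):=v-r$ and $q_2:=q_1^2-4q_1-2r$, and
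\[
\ee[q_1(V)^2]=2r,\qquad \ee[q_2(V)^2]=8r(r+2),\qquad \ee[q_1(V)^4]=12r^2+48r .
\]

The proof below borrows three ideas. Reading the Hoeffding spectrum from partial resampling is the method of noise sensitivity \citep{BKS}. Controlling fourth powers of increments through \eqref{eq:dir} follows \citet{DP}. The link between $\chi^2$ limits and idempotent kernels is known in Wiener chaos \citep{NP}.

\begin{lemma}\label{lm:two}
Let $T_n\geq0$ be symmetric functions of $X_1,\dots,X_n$, and let $r>0$. For $\rho=1/2$ and for $\rho=1/4$, suppose that the values of $T_n$ on two samples sharing $\lfloor\rho n\rfloor$ observations converge jointly in law to $\kappa_{r,\rho}$. Then $r$ is an integer, and $T_n=|S_n|^2+o_{\pp}(1)$ for some score array of dimension $r$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:two}}.
Truncate $T_n$ at a level tending to infinity slowly enough. We may then assume that each $T_n$ is bounded and that, for both values of $\rho$, the joint moments of order at most $8$ converge to those of $\kappa_{r,\rho}$.

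\emph{Step 1: reduction to a $U$-statistic.} For $m=\lfloor\rho n\rfloor$, the ratio $\binom mk/\binom nk$ is at most $\rho^k$ and tends to $\rho^k$, hence uniformly in $k$. By \eqref{eq:cov}, for $j=1,2$,
\[
\sum_k\rho^k\|Q_kq_j(T_n)\|_2^2\to\rho^{2j}\,\ee[q_j(V)^2],\qquad\rho\in\{1,\tfrac12,\tfrac14\}.
\]
Expanding the square gives $\sum_k(2^{-k}-4^{-j})^2\|Q_kq_j(T_n)\|_2^2\to0$. Therefore
\[
\|q_j(T_n)-Q_{2j}q_j(T_n)\|_2\to0,\qquad j=1,2 .
\]
Write $U:=Q_2T_n=\sum_{i<j}\psi(X_i,X_j)$, where $\psi=\psi_n$ is bounded, symmetric and centered in each variable. By Bourgain's theorem $U$ is bounded in $L^8$, and so $U-q_1(T_n)\to0$ in $L^4$ by interpolation. Thus $U^2-q_2(T_n)-4U-2r\to0$ in $L^2$, which yields
\begin{equation}\label{eq:square}
\|Q_2U^2-4U\|_2\to0,\qquad\|Q_1U^2\|_2+\|Q_3U^2\|_2\to0,\qquad\|Q_4U^2\|_2^2\to8r(r+2).
\end{equation}
Moreover, $Q_kU^2=0$ for $k>4$, $\ee[U^2]\to2r$ and $\ee[U^4]\to12r^2+48r$.

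\emph{Step 2: no observation is influential.} Combine \eqref{eq:dir} and \eqref{eq:square} with the identity $(a-b)^4=4(a^3-b^3)(a-b)-3(a^2-b^2)^2$ to get
\[
\frac n2\,\ee[(\nabla_1U)^4]=8\,\ee[U^4]-3\sum_{k\leq4}k\|Q_kU^2\|_2^2\ \to\ 8(12r^2+48r)-3\big[64r+32r(r+2)\big]=0 .
\]
The conditional mean of $\nabla_1U$ given $X_1,\dots,X_n$ is $\sum_{j>1}\psi(X_1,X_j)$. With $b(x):=\ee[\psi(x,X_2)^2]$, its fourth moment is $(n-1)\ee[\psi^4]+3(n-1)(n-2)\ee[b^2]$. Jensen's inequality then gives
\begin{equation}\label{eq:small}
n^2\,\ee[\psi^4]\to0,\qquad n^3\,\ee[b^2]\to0 .
\end{equation}

\emph{Step 3: the kernel is almost a projection.} Put $(\psi\circ\psi)(x,y):=\ee[\psi(x,X_1)\psi(X_1,y)]$ and expand $U^2$. Products over two disjoint pairs have order $4$. The product $\psi(X_l,X_i)\psi(X_l,X_j)$ is centered in $X_i$ and in $X_j$, so its only term of order $2$ is $(\psi\circ\psi)(X_i,X_j)$. Hence the kernel of $Q_2U^2$ is $2(n-2)\psi\circ\psi$ plus a projection of $\psi^2$, whose $L^2$ norm is $o(1/n)$ by \eqref{eq:small}. The first relation in \eqref{eq:square} becomes
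\[
n\,\|2(n-2)\psi\circ\psi-4\psi\|_2\to0 .
\]
Let $A$ be the self-adjoint operator on $L^2(P_0)$ with kernel $n\psi/2$. In Hilbert-Schmidt norm, $\|A\|_{HS}^2\to r$ because $\ee[U^2]\to2r$, and the last display gives $\|A^2-A\|_{HS}\to0$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues larger than $1/2$. Then $\|A-\Pi\|_{HS}\leq2\|A^2-A\|_{HS}\to0$. The rank of $\Pi$, which equals $\|\Pi\|_{HS}^2$, thus tends to $r$. So $r$ is an integer and is the rank of $\Pi$ for large $n$.

Let $s=(s^1,\dots,s^r)$ consist of the corresponding orthonormal eigenfunctions. They are centered because $A1=0$. Bessel's inequality for $n\psi(x,\cdot)/2$ gives $|s(x)|^2\leq n^2b(x)$, so that $\ee|s|^4=o(n)$ by \eqref{eq:small}. Consequently,
\[
U=\frac2n\sum_{i<j}s(X_i)\cdot s(X_j)+o_{\pp}(1)=\Big|\frac1{\sqrt n}\sum_{i=1}^ns(X_i)\Big|^2-r+o_{\pp}(1),
\]
where $n^{-1}\sum_i|s(X_i)|^2\to r$ by Chebyshev's inequality. Choose $\eta_n\to0$ with $\ee|s|^4=o(n\eta_n^2)$. Set $s$ to zero where $|s|>\eta_n\sqrt n$, then center and orthonormalize it. This changes $s$ by $o(1)$ in $L^2(P_0)$ and produces the required score array.\ \ $\square$\\

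The second lemma is a uniform version of Le Cam's expansion of the likelihood. Given $\eta_n\to0$, let $v_f$ be the function $c_n(f)/\sqrt{f_0}$ clipped to the interval $[-2\eta_n\sqrt n,2\eta_n\sqrt n]$, and put
\[
\tilde\ell_n(f):=2\sum_{i=1}^n\log\Big(1+\frac{v_f(X_i)}{2\sqrt n}\Big),\qquad \Gb_nv:=\frac1{\sqrt n}\sum_{i=1}^n\big(v(X_i)-\ee[v]\big).
\]

\begin{lemma}\label{lm:expand}
Let $\mathcal{G}_n$ be countable sets of densities. Suppose that the sets $c_n(\mathcal{G}_n)$ are uniformly bounded in $L^2(\nu)$ and are covered by $(K/\varepsilon)^K$ brackets of size $\varepsilon$, for a fixed $K$ and all $\varepsilon\leq1$. Suppose also that $\sup_{f\in\mathcal{G}_n}n\int_{\Delta(f,\eta_n)}(f+f_0)\,\ud\nu\to0$. Then:
\begin{itemize}
\item[i)] $\|v_f\sqrt{f_0}-c_n(f)\|$, $\ee[v_f]$ and $\pp[\tilde\ell_n(f)\neq\ell_n(f)]$ tend to zero uniformly on $\mathcal{G}_n$;
\item[ii)] $\sup_{f\in\mathcal{G}_n}\big|\tilde\ell_n(f)-\Gb_nv_f+\frac12\|c_n(f)\|^2\big|\to0$ in probability;
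\item[iii)] $\lim_{\delta\to0}\limsup_n\ee\big[\sup\{|\Gb_n(v_f-v_g)|:f,g\in\mathcal{G}_n,\ \|c_n(f)-c_n(g)\|<\delta\}\big]=0$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:expand}}.
The function $c_n(f)-v_f\sqrt{f_0}$ vanishes outside $\Delta(f,\eta_n)$ and is bounded in modulus by $2\sqrt{n(f+f_0)}$. Hence its norm is $o(1)$, and
\[
\sqrt n\,\ee[v_f]=\sqrt n\int c_n(f)\sqrt{f_0}\,\ud\nu+o(1)=-\tfrac14\|c_n(f)\|^2+o(1),
\]
uniformly in $f$. Since $\pp[\tilde\ell_n(f)\neq\ell_n(f)]\leq nP_0(\Delta(f,\eta_n))$, point i) follows.

Dividing the brackets by $\sqrt{f_0}$ and clipping them gives $L^2(P_0)$-brackets for the $v_f$'s which are bounded by $2\eta_n\sqrt n$. For fixed $\varepsilon$, Chebyshev's inequality shows that the empirical second moments of their endpoints and of their widths differ from the true ones by $o_{\pp}(1)$. As $\varepsilon$ is arbitrary, $n^{-1}\sum_iv_f(X_i)^2=\|c_n(f)\|^2+o_{\pp}(1)$ uniformly in $f$. Point ii) now follows from $2\log(1+w)=2w-w^2(1+O(\eta_n))$ for $|w|\leq\eta_n$.

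Point iii) follows from the bracketing maximal inequality \citep[Lemma 19.34]{vdV}. It bounds the expectation by a multiple of the bracketing entropy integral over $(0,\delta)$, plus a term which vanishes for large $n$ when the class is bounded by $o(\sqrt n)$.\ \ $\square$\\

For the last two lemmas, let $\Hb$ be the space of square-summable sequences, with norm $|\cdot|$, and let $\Gamma$ be the isonormal Gaussian process on $\Hb$. Write $B_R$ for the centered ball of radius $R$. Call a closed set $C\subset\Hb$ \emph{admissible} if $0\in C$ and, for some $K$, all $R>0$ and all $\varepsilon\leq1$, the set $C\cap B_R$ is covered by $(K/\varepsilon)^K$ balls of radius $\varepsilon R$. By Dudley's entropy bound, $\Gamma$ has a continuous version on such a set, and $\ee[\sup_{C\cap B_R}|\Gamma|]=O(R)$. Summing over dyadic shells shows that the supremum
\[
F_C=F_C(\Gamma):=\sup_{c\in C}\big[2\Gamma(c)-|c|^2\big]
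\]
is attained in $B_R$ with probability $1-O(1/R)$.

\begin{lemma}\label{lm:limit}
Let A1)-A3) hold and let $(s_n)$ be a score array of dimension $r\geq0$. Let $H_n$ be the closed span of $C_n$ and of the $s_n^a\sqrt{f_0}$'s. Every subsequence has a further subsequence for which there are linear isometries $J_n:H_n\to\Hb$ and admissible sets $C^0\subset C$ such that:
\begin{itemize}
\item[i)] $J_n(s_n^a\sqrt{f_0})$ is the $a$-th basis vector $e^a$, and $\ud(\cdot,J_nC_n)\to\ud(\cdot,C)$ and $\ud(\cdot,J_nC_n^0)\to\ud(\cdot,C^0)$ uniformly on bounded sets;
\item[ii)] $(\Xi_n,S_n)$ converges in law to $\big(F_C-F_{C^0},(\Gamma(e^a))_{a\leq r}\big)$;
\item[iii)] if $\F_0=\{f_0\}$, then $\Xi_{\lfloor t^2n\rfloor}$ converges in law to $F_{tC}$ for every $t>0$; and, whenever $j/n\to1-\rho\in[0,1]$, $(\Xi_n,\Xi_n^{[j]})$ converges in law to $\big(F_C(\Gamma),F_C(\rho\Gamma+\sqrt{1-\rho^2}\,\Gamma')\big)$, with $\Gamma'$ an independent copy of $\Gamma$.
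\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:limit}}.
By A1), we can choose $f_{n,i}\in\F$, with $f_{n,i}\in\F_0$ for even $i$, so that the points $c_{n,i}:=c_n(f_{n,i})$ have two properties. For each $i$ they are bounded in $n$. For all $R,\varepsilon>0$ there is $i_0$ such that, for large $n$, those with $i\leq i_0$ contain an $\varepsilon$-net of $C_n\cap B_R$, and those with even $i\leq i_0$ contain an $\varepsilon$-net of $C_n^0\cap B_R$.

By the Gram-Schmidt procedure, choose $J_n$ which maps $s_n^a\sqrt{f_0}$ to $e^a$, and $c_{n,i}$ into the span of $e^1,\dots,e^{r+i}$ for $i\leq n$. Along a diagonal subsequence, $J_nc_{n,i}\to c_i$ for every $i$. Let $C$ and $C^0$ be the closures of $\{c_i\}$ and $\{c_{2i}\}$. They are admissible by A1), and the net property gives point i).

Next we localize the suprema. Put $m_f:=\log[(f+f_0)/(2f_0)]$. By A1) and Theorem 3.4.4 of \citet{VW}, there are constants $K_1,K_2>0$ such that
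\[
\ee[m_f]\leq-K_1\|\sqrt f-\sqrt{f_0}\|^2,\qquad \ee\big[\sup\{|\Gb_nm_f|:\|\sqrt f-\sqrt{f_0}\|<\delta\}\big]\leq K_2\delta\quad(n^{-1/2}\leq\delta\leq\delta_0).
\]
By concavity, $\ell_n(f)\geq0$ implies $\sum_im_f(X_i)\geq0$. The probability that this happens for some $f$ with $\delta/2\leq\|\sqrt f-\sqrt{f_0}\|<\delta$ is therefore $O(1/(\sqrt n\delta))$. Sum over dyadic $\delta$ and use A2). With probability $1-O(1/R)-o(1)$, both suprema in \eqref{eq:LR} can be restricted to $\F_n(R)$.

Choose $\eta_n\to0$ so slowly that A3) holds with $\eta=\eta_n$ for every $R$. Then Lemma \ref{lm:expand} applies to $\F_n(R)$. By the second part of A3), $\ell_n\leq\tilde\ell_n$ on all of $\F_n(R)$ with probability tending to one, while equality holds at any fixed number of the $f_{n,i}$'s with probability tending to one. It follows that
\[
2\sup_{f\in\F}\ell_n(f)-\max_{i\leq i_0}\big[2\Gb_nv_{f_{n,i}}-\|c_{n,i}\|^2\big]\to0
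\]
in probability, as $n\to\infty$ and then $i_0\to\infty$. The same holds for $\F_0$, with even indices. By Lindeberg's theorem, the $\Gb_nv_{f_{n,i}}$'s and $S_n$ converge jointly to the $\Gamma(c_i)$'s and $(\Gamma(e^a))_{a\leq r}$. This proves point ii).

For point iii), note that $C_m=\sqrt{m/n}\,C_n$, so that the same densities $f_{n,i}$ serve for $m=\lfloor t^2n\rfloor$, with limits $tc_i$. For two windows, apply the above approximation to each of them. The limiting cross-covariances of the two empirical processes are $\rho\langle c_i,c_{i'}\rangle$.\ \ $\square$\\

\begin{lemma}\label{lm:gauss}
Let $C^0\subset C$ be admissible. Let $e^1,\dots,e^r$ be any orthonormal vectors of $\Hb$, with span $E$ and orthogonal projection $\Pi$. The following are equivalent:
\begin{itemize}
\item[a)] $F_C-F_{C^0}=\sum_{a\leq r}\Gamma(e^a)^2$ almost surely;
\item[b)] $\ud(y,C^0)^2-\ud(y,C)^2=|\Pi y|^2$ for every $y\in\Hb$;
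\item[c)] $C^0$ is orthogonal to $E$, and $C=C^0+E$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:gauss}}.
Assume a) and fix $y$. Let $\pi_k$ be finite-rank orthogonal projections increasing to the identity, whose ranges contain $E$ and $y$, and put
\[
N_k:=\sup_{c\in C}\frac{|\Gamma(c)-\Gamma(\pi_kc)|}{1+|c|^2}.
\]
By compactness, $|c-\pi_kc|\to0$ uniformly on $C\cap B_R$. By Dudley's bound, the expected supremum of the numerator over $C\cap B_R$ therefore tends to zero, and it is $O(R)$ uniformly in $k$. Summing over dyadic shells gives $\ee[N_k]\to0$.

Given $\varepsilon>0$, choose $k$ with $\pp[N_k<\varepsilon]>0$. On the range of $\pi_k$, $\Gamma$ is the scalar product with a standard Gaussian vector $\zeta$, which is independent of $N_k$. So the event $\{N_k<\varepsilon,\ |\zeta-y|<\varepsilon\}$ has positive probability. On it, $|\Gamma(c)-\langle y,c\rangle|\leq2\varepsilon(1+|c|^2)$ for all $c\in C$. Hence, up to errors $O(\varepsilon)$, the variables $F_C$, $F_{C^0}$ and $\sum_a\Gamma(e^a)^2$ equal $|y|^2-\ud(y,C)^2$, $|y|^2-\ud(y,C^0)^2$ and $|\Pi y|^2$ there. Letting $\varepsilon\to0$ gives b).

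Assume b). Taking $y\in C^0$ gives $\Pi y=0$. Thus $C^0+E$ is closed, and $\ud(y,C^0+E)^2=\ud(y,C^0)^2-|\Pi y|^2=\ud(y,C)^2$ for all $y$, which is c). Finally, under c) the supremum over $C$ is the sum of the suprema over $C^0$ and over $E$, which is a).\ \ $\square$\\

We can now prove the theorems.\\

\noindent\textbf{Proof of Theorem \ref{thm:rigid}}.
Clearly iii) implies i). Assume i). Taking $n_2=\lfloor\rho n\rfloor$ and $n_1=n_3=n-n_2$, Lemma \ref{lm:two} shows that $r$ is an integer and that $\Xi_n=|S_n|^2+o_{\pp}(1)$.

Now let $m,n\to\infty$ as in ii). Along subsequences, we may assume that $m/n$ converges and that $\ee[s_ms_n^{\top}]$ converges to a matrix $B$, whose operator norm is at most one. Take two windows of sizes $m$ and $n$ sharing $\lfloor\min(m,n)/2\rfloor$ observations, so that $\rho_{1,2}\to\rho>0$. By Lindeberg's theorem their statistics converge in law to $(|Z|^2,|Z'|^2)$, where $Z,Z'$ are standard and jointly Gaussian with cross-covariance $\rho B$. This pair has covariance $2\rho^2\|B\|_{HS}^2$, whereas $\kappa_{r,\rho}$ has covariance $2\rho^2r$. Hence $B$ is orthogonal and $\ee|s_m-Bs_n|^2\to0$. It follows that $|S_m|^2-|S_{m,n}|^2\to0$ in probability, which proves ii).

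Assume ii), and let $n_1,\dots,n_P\to\infty$. Along subsequences, we may assume that $\mathrm{R}_M$ converges to a matrix $\mathrm{R}$ and that all ratios of window sizes converge in $[0,\infty]$. Put two windows in the same class if the limit of their ratio is positive and finite. In each class apply ii) with a common $s_n$, where $n$ is the size of one of its windows. The standardized sums of windows $i$ and $j$ have cross-covariance $\rho_{i,j}\Id$ if they are in the same class. Otherwise their cross-covariance has norm at most $\rho_{i,j}$, which tends to zero. By Lindeberg's theorem, $(\Xi^{(1)},\dots,\Xi^{(M)})$ converges in law to $\chi^2_{M,r}(\mathrm{R})$, which is also the limit of $\chi^2_{M,r}(\mathrm{R}_M)$.\ \ $\square$\\

\noindent\textbf{Proof of Theorem \ref{thm:lan}}.
Write $\pp_n':=P_{f_n}^n$ and $\ell_n:=\ell_n(f_n)$. For $b\in\reals^r$, let $V_n:=n^{-1}\sum_i(b\cdot s_n(X_i))^2$. Under any iid law, the variance of $V_n$ is $o(1)$ times its mean. Thus $V_n\to|b|^2$ in probability under $\pp$, hence under $\pp_n'$ by contiguity, and so its mean under $\pp_n'$ tends to $|b|^2$. Under $\pp_n'$, then, $S_n-h_n$ is centered with bounded variance, while $S_n$ is tight by contiguity. Therefore $h_n$ is bounded, and $S_n-h_n$ converges in law to $\mathcal{N}(0,\Id)$ by Lindeberg's theorem.

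The bounds $\pp_n'[\ell_n<-t]\leq e^{-t}$ and $\pp[\ell_n>t]\leq e^{-t}$, together with contiguity, show that $\ell_n$ is tight under $\pp_n'$. Pass to a subsequence along which $h_n\to h$ and $(S_n,\ell_n)$ converges in law, under $\pp_n'$, to $(S,\ell)$. As a limit of sums of iid vectors, $(S,\ell)$ is infinitely divisible. Since $S\sim\mathcal{N}(h,\Id)$, the L\'evy measure is carried by the last coordinate axis. Regressing the Gaussian part of $\ell$ on $S$, we obtain
\[
\ell=a\cdot S+Y,\qquad a\in\reals^r,\quad Y\text{ independent of }S .
\]

We bound $Y$ in two ways. First, the null hypothesis is simple, so $2\ell_n\leq\Xi_n$; and $\Xi_n-|S_n|^2\to0$ under $\pp_n'$ by contiguity. Hence $Y\leq|S|^2/2-a\cdot S$ almost surely. Since $S$ has full support and is independent of $Y$,
\begin{equation}\label{eq:Y}
Y\leq-|a|^2/2\quad\text{almost surely}.
\end{equation}
Second, for bounded continuous $\phi\geq0$, the mean of $e^{-\ell_n}\phi(S_n)$ under $\pp_n'$ is at most $\ee[\phi(S_n)]$. In the limit, $\ee[e^{-\ell}\phi(S)]\leq\ee[\phi(S-h)]$. Comparing densities,
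\[
\ee[e^{-Y}]\exp\{(h-a)\cdot z-|h|^2/2\}\leq1\qquad\text{for all }z\in\reals^r .
\]
This forces $a=h$ and $\ee[e^{-Y}]\leq e^{|h|^2/2}$. With \eqref{eq:Y}, we conclude that $Y=-|h|^2/2$. Thus \eqref{eq:lan} holds under $\pp_n'$. Since $\ee[e^{-\ell}]=1$, Le Cam's first lemma shows that $P_0^n$ is contiguous with respect to $\pp_n'$, and \eqref{eq:lan} holds under $\pp$ too.

The row sums $\ell_n$ now have a normal, possibly degenerate, limit under $\pp$, so their largest summand tends to zero in probability. By contiguity the same is true under $\pp_n'$. In other words,
\begin{equation}\label{eq:lind}
n\int_{\Delta(f_n,\eta)}(f_n+f_0)\,\ud\nu\to0\qquad\text{for every }\eta>0 .
\end{equation}
Contiguity also keeps the Hellinger affinity of $\pp_n'$ and $P_0^n$ away from zero, so $\|c_n(f_n)\|$ is bounded. Apply Lemma \ref{lm:expand} to $\mathcal{G}_n=\{f_n\}$, with $\eta_n\to0$ slowly, and compare with \eqref{eq:lan}. We find that $\Gb_n(v_{f_n}-h_n\cdot s_n)$ differs from a constant by $o_{\pp}(1)$. Its summands are uniformly small and its variance is bounded, so by Lindeberg's theorem the variance tends to zero. Point i) of Lemma \ref{lm:expand} then gives \eqref{eq:dqm}. Since every subsequence contains one of the kind considered, the proof is complete.\ \ $\square$\\

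\noindent\textbf{Proof of Theorem \ref{thm:split}}.
i) Let $E_n$ be spanned by the functions $s_n^a\sqrt{f_0}$ of a score array. The expression in \eqref{eq:split} depends only on the projection of $y$ on $H_n$, and the analogous statement holds in $\Hb$. Hence, along a subsequence as in Lemma \ref{lm:limit}, \eqref{eq:split} is equivalent to b) of Lemma \ref{lm:gauss}. Along the same subsequence, $\Xi_n-|S_n|^2\to0$ in probability if and only if a) holds. Therefore,
\begin{equation}\label{eq:equiv}
\eqref{eq:split}\text{ holds for these spaces }E_n\quad\Longleftrightarrow\quad\Xi_n=|S_n|^2+o_{\pp}(1),
\end{equation}
and this remains true along any sequence of sample sizes. By Theorem \ref{thm:rigid}, $\Wr$ implies $\Sr$.

Conversely, assume $\Sr$, and let $e_n^1,\dots,e_n^r$ be an orthonormal basis of $E_n$. Since $\ud(e_n^a,C_n^0)\leq1$, \eqref{eq:split} gives $\ud(e_n^a,C_n)\to0$. By point i) of Lemma \ref{lm:expand}, $e_n^a$ is within $o(1)$ of some $v_f\sqrt{f_0}$, where $v_f$ has mean $o(1)$ and is bounded by $o(\sqrt n)$. Centering and orthonormalizing these functions gives a score array with $\|s_n^a\sqrt{f_0}-e_n^a\|\to0$. We may thus replace $E_n$ by the span of the $s_n^a\sqrt{f_0}$'s. If $m/n$ is bounded away from $0$ and $\infty$, then by homogeneity \eqref{eq:split} also holds for $C_m^0$ and $C_m$ with the same $E_n$. By \eqref{eq:equiv}, $\Xi_m=|S_{m,n}|^2+o_{\pp}(1)$, and Theorem \ref{thm:rigid} gives $\Wr$.

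ii) In view of point i), it suffices to deduce A3) from $\Wr$. Theorem \ref{thm:lan} and \eqref{eq:lind} apply to every sequence in $\F_n(R)$, so their conclusions hold uniformly over $f\in\F_n(R)$. This gives the first part of A3).

Suppose that the second part fails for some $R$ and $\eta$. Along a subsequence, the set $A_n:=\{\sup_{f\in\F_n(R)}f>(1+\eta)f_0\}$ then satisfies $nP_0(A_n)\geq\gamma>0$. Let $\tilde\pp$ be the law of the sample given $X_n\in A_n$, and let $N$ count the observations in $A_n$. For every symmetric event $\mathcal{E}$, the Cauchy-Schwarz inequality gives
\[
\tilde\pp[\mathcal{E}]=\frac{\ee[N\mathbf{1}_{\mathcal{E}}]}{nP_0(A_n)}\leq(1+1/\gamma)^{1/2}\,\pp[\mathcal{E}]^{1/2}.
\]
So $\Xi_n-|S_n|^2\to0$ under $\tilde\pp$ as well. For $x\in A_n$, let $f^x$ be the first element of $\F_n(R)$, in a fixed enumeration, with $f^x(x)>(1+\eta)f_0(x)$, and put $h(x):=\sqrt n\int s_nf^x\,\ud\nu$. These vectors are uniformly bounded. Under $\pp$, the last observation contributes $o_{\pp}(1)$ to both sides of \eqref{eq:lan}, uniformly in $f$. Hence we may condition on $X_n$ and apply \eqref{eq:lan} to the other observations. Under $\tilde\pp$, up to terms tending to zero in probability,
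\[
|S_n|^2\geq2\ell_n(f^{X_n})\geq2\log(1+\eta)+2h(X_n)\cdot S_n-|h(X_n)|^2 .
\]
Thus $\tilde\pp[\,|S_n-h(X_n)|^2<\log(1+\eta)]\to0$. This is impossible, because $h$ is bounded and $S_n$ is asymptotically standard normal given $X_n$, uniformly in the value of $X_n$.\ \ $\square$\\

\noindent\textbf{Proof of Theorem \ref{thm:extremal}}.
Take any subsequence as in Lemma \ref{lm:limit}, with the empty score array, and put $F:=F_C$. For a square-integrable function $Y$ of $\Gamma$, let $Y_k$ be its projection on the $k$-th Wiener chaos. We first show that, for every polynomial $\phi$,
\begin{equation}\label{eq:energy}
\sum_kk\,\|\phi(F)_k\|_2^2\leq4\,\ee[F\phi'(F)^2].
\end{equation}

The function $a(t):=\sup_{c\in C}[2\Gamma(c)-t|c|^2]$ is non-negative, non-increasing and convex on $(0,\infty)$. By point iii) of Lemma \ref{lm:limit}, $t\,a(t)=F_{tC}$ is $\chi^2_r$ for every $t$. In particular $\ee[a(t)]=r/t$ is differentiable, so $a$ is almost surely differentiable at $t=1$. Put $\beta:=-a'(1)$. If $\psi$ has a bounded continuous derivative, then $\ee[\psi(t\,a(t))]$ is constant in $t$. We may differentiate under the expectation, because the Lipschitz constant of $a$ on $[1/2,2]$ is at most $4a(1/4)$. This gives $\ee[\psi'(F)(F-\beta)]=0$, that is,
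\[
\ee[\beta\mid F]=F .
\]
Let $F^i$ be the maximum of $2\Gamma(c)-|c|^2$ over $\{0,c_1,\dots,c_i\}$, attained at $\hat c_i$. Then $F^i\uparrow F$ and $|\hat c_i|^2\leq2a(1/2)$. Since $a(t)\geq F^i-(t-1)|\hat c_i|^2$, every limit point of $-|\hat c_i|^2$ is a subgradient of $a$ at $1$. Hence $|\hat c_i|^2\to\beta$ almost surely. Now $F^i$ is a Lipschitz function of finitely many independent standard normal variables, with gradient $2\hat c_i$, so
\[
\sum_kk\,\|\phi(F^i)_k\|_2^2=4\,\ee\big[\phi'(F^i)^2|\hat c_i|^2\big].
\]
Fatou's lemma on the left and dominated convergence on the right give \eqref{eq:energy}.

i) The numbers $w_k:=\|F_k\|_2^2/(2r)$, $k\geq1$, sum to one, and $\sum_kkw_k\leq2$ by \eqref{eq:energy}. By Mehler's formula, the limit pair in Lemma \ref{lm:limit} has correlation $\sum_kw_k\rho^k$. Jensen's inequality shows that this is at least $\rho^2$, with equality only if $w_2=1$.

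In that case $F-r=\sum_a\lambda_a(\Gamma(e^a)^2-1)$ for some orthonormal vectors $e^a$. Comparing cumulants with those of $\chi^2_r$ gives $\sum_a\lambda_a^p=r$ for $p=2,3,4$, so that $\sum_a\lambda_a^2(1-\lambda_a)^2=0$. Thus $r$ is an integer and, after relabeling, $F=\sum_{a\leq r}\Gamma(e^a)^2$. By Lemma \ref{lm:gauss}, $C$ is the span of $e^1,\dots,e^r$. Choose $r$ points of $C_n$ whose images under $J_n$ tend to these vectors. Their span satisfies \eqref{eq:split} along the subsequence.

To pass to the whole sequence, let $\delta_n(E,R)$ be the supremum in \eqref{eq:split} for an $r$-dimensional space $E$, and put $\delta_n:=\inf_E\sum_{R\geq1}2^{-R}\min\{1,\delta_n(E,R)\}$. If all limit points have correlation $\rho^2$, every subsequence has a further one along which $\delta_n\to0$. Hence $\Sr$ holds, and Theorem \ref{thm:split} gives $\Wr$.

ii) Choose the subsequence so that it realizes the lower limit. Write $\mathbf{1}_{(u,\infty)}=\sum_kg_kL_k$ and $Y:=\mathbf{1}\{F>u\}$. By Lemma \ref{lm:limit}, Mehler's formula and bounded convergence, the lower limit equals
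\[
\int_0^1\sum_k\rho^k\|Y_k\|_2^2\,\ud\rho=\sum_k\frac{\|Y_k\|_2^2}{k+1}.
\]
Let $\phi:=\sum_{k\leq m}g_kL_k/(2k+1)$ and $\sigma_m:=\sum_{k\leq m}g_k^2/(2k+1)$, so that $\ee[Y\phi(F)]=\sigma_m$. The Laguerre equation $4vL_k''+2(r-v)L_k'=-2kL_k$ gives $4\,\ee[FL_j'(F)L_k'(F)]=2k\delta_{jk}$. Hence \eqref{eq:energy} yields $\sum_k(k+1)\|\phi(F)_k\|_2^2\leq\sigma_m$. By the Cauchy-Schwarz inequality,
\[
\sigma_m^2=\big(\ee[Y\phi(F)]\big)^2\leq\sigma_m\sum_k\frac{\|Y_k\|_2^2}{k+1}.
\]
So the lower limit is at least $\sigma_m$ for every $m$, and $\sigma_m$ increases to $\int_0^1\sum_kg_k^2\rho^{2k}\,\ud\rho=\int_0^1\kappa_{r,\rho}((u,\infty)^2)\,\ud\rho$.\ \ $\square$

\end{document}
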